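# Quasiconvex integrals are either convex or have generically infinitely many local minima

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real function on a product $X\times Y$. When the equality
$$\sup_{y\in Y}\inf_{x\in X}f(x,y)=\inf_{x\in X}\sup_{y\in Y}f(x,y)\tag{1}$$
fails, some of the functions $f(\cdot,y)$ are often forced to have several minima. In this way minimax theorems produce multiple solutions of nonlinear equations. Improving results of Borenshtein and Shul'man [4] and of Saint Raymond [17], Ricceri proved the following.

THEOREM A ([14], Theorem 1). - *Let $Y$ be a real interval, and let $\tau,\tau_1$ be topologies on $X$ such that $\tau_1$-closed sets are sequentially $\tau$-closed. Equality (1) holds provided that:*

$(a_1)$ *each $f(x,\cdot)$ is continuous and quasi-concave;*

$(a_2)$ *each $f(\cdot,y)$ is $\tau_1$-lower semicontinuous and has no non-global $\tau_1$-local minimum;*

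$(a_3)$ *$\{x:f(x,y_0)\le\rho\}$ is sequentially $\tau$-compact for some $y_0\in Y$ and some $\rho>\sup_Y\inf_Xf$.*

For larger parameter sets, there is a substitute concerning global minima.

THEOREM B ([15]). - *Let $X$ be a topological space and $Y$ a convex set in a Hausdorff topological vector space. Equality (1) holds provided that:*

$(b_1)$ *each $f(x,\cdot)$ is continuous and quasi-concave;*

$(b_2)$ *each $f(\cdot,y)$ is lower semicontinuous, has compact sublevel sets, and has a unique global minimum.*

On an interval, with $f$ concave in $y$, the failure of (1) yields an open set of parameters with two local minima. This is the basis of the three critical points theorem [13]. As is stressed in [16], that conclusion does not extend to higher dimensions. Neither does Theorem A. For
$$f(x,y)=(|x|^2-1)^2-x\cdot y,\qquad x,y\in\mathbf R^2,$$
the two sides of (1) are $0$ and $1$, although every local minimum of every $f(\cdot,y)$ is global. Here $f(\cdot,0)$ has a circle of minima, which no linear perturbation breaks into two pieces.

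We show that this obstruction disappears for two basic classes of integral functionals when the parameter is the forcing term, which ranges over an infinite-dimensional space. For quasiconvex integrals much more is true: any failure of convexity produces infinitely many local minima, for a generic forcing term.

From now on, $\Omega\subset\mathbf R^n$ is a non-empty bounded open set, $X=H^1_0(\Omega;\mathbf R^m)$ has the norm $\|u\|=\|Du\|_{L^2}$, and $X^*$ is its dual. We write $\mathbf M$ for the space of real $m\times n$ matrices, with scalar product $F:Z$. A continuous function $V:\mathbf M\to\mathbf R$ is *quasiconvex*, in Morrey's sense, if $\int_\Omega(V(F+D\phi)-V(F))\,dx\ge0$ for all $F\in\mathbf M$ and $\phi\in C_c^\infty(\Omega;\mathbf R^m)$. Local minima on $X$ always refer to the *weak* topology. For our functionals they coincide with the local minima for the $L^2$ distance, so they are in particular strong local minimizers in the sense of the calculus of variations.

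Here is the main theorem.

THEOREM 1. - *Let $w\in H^1(\Omega;\mathbf R^m)$, and let $W:\mathbf M\to\mathbf R$ be a $C^2$ function such that:*

$(c_1)$ *$D^2W$ is bounded and uniformly continuous;*

$(c_2)$ *for some $\gamma>0$, the function $W-\gamma|\cdot|^2$ is quasiconvex and bounded below.*

*Assume that the functional*
$$J(u)=\int_\Omega W(Dw+Du)\,dx$$
*is not convex on $X$.*

*Then there is a dense $G_\delta$ set $H\subseteq X^*$ such that, for each $h\in H$, the functional $J-h$ has a unique global minimum, and this is the limit in norm of a sequence of non-global local minima. Moreover, for every $k$, the set of all $h$ for which $J-h$ has at least $k$ non-global local minima contains a dense open subset of $X^*$.*

Thus there are only two possibilities for the Dirichlet problem $-\operatorname{div}DW(Dv)=h$, $v\in w+X$. Either, for every $h$, all weak solutions are global minima of the energy, or, for generic $h$, infinitely many solutions are local minima. In the second case, smooth forcing terms give arbitrarily many.

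The method also applies to semilinear systems. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$ in $\Omega$.

THEOREM 2. - *Let $g:\Omega\times\mathbf R^m\to\mathbf R$ be a Carathéodory function with*
$$-\tfrac\mu2|z|^2-C\le g(x,z)\le C(1+|z|^p),$$
*where $0\le\mu<\lambda_1$, $p\ge2$ and $(n-2)p<2n$. Assume that*
$$J(u)=\tfrac12\|u\|^2+\int_\Omega g(x,u)\,dx$$
*is not convex on $X$. Then $J-h$ has a non-global local minimum for every $h$ in a non-empty open subset of $X^*$.*

Since $C_c^\infty(\Omega;\mathbf R^m)$ is dense in $X^*$, we obtain a Borenshtein–Shul'man theorem with no restriction on the number of parameters.

COROLLARY. - *Let $J$ have the form considered in Theorem 1 or in Theorem 2. Suppose that, for every $h\in C_c^\infty(\Omega;\mathbf R^m)$, all local minima of $J-h$ are global. Then $J$ is convex. Consequently, (1) holds for $f(u,h)=J(u)-h(u)+\psi(h)$, whenever $Y\subseteq X^*$ is non-empty and convex and $\psi:Y\to\mathbf R$ is concave.*

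The last assertion follows from Fan's theorem [7], applied to large balls in $X$ and polytopes in $Y$, together with the weak compactness of sublevel sets.

Non-global local minima of quasiconvex integrals have been obtained from the topology of the domain ([12], [20]) and in special examples ([8]). For specially constructed integrands, there are also examples with several global minima [18] or with many irregular critical points [11]. In the opposite direction, non-global local minima are excluded for affine data on star-shaped domains when $h=0$ ([19]), and for sums of a convex integrand and a null Lagrangian (see [9]). Ball ([2], Problem 9) asked for general methods of proving their existence. Theorem 1 provides one for generic forcing terms and quadratic growth, although it does not cover the singular energies of finite elasticity. We know of no earlier result of this kind that applies to every non-convex $J$.

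The proof has three parts. First, if no one-parameter family violates (1), then a non-convex set of minima must contain the boundary of a convex body, as in the example above. Second, rapidly oscillating forcing terms act in the limit as *nonlinear* perturbations, and the body can be chosen so that all of these are affine on its boundary. Third, this forces $J$ to be quadratic along the body, which is impossible.

We begin with facts common to both theorems. The functional $J$ is continuous and, for some $\alpha>0$, the functional $J-\alpha\|\cdot\|^2$ is bounded below and sequentially weakly lower semicontinuous. This follows from [1] in the first case and from Rellich's theorem in the second. Hence the set $M(h)$ of global minima of $J-h$ is non-empty and compact, and
$$\begin{gathered}\text{if }h_k\to h\text{ and }(J-h_k)(u_k)-\min(J-h_k)\to0,\\ \text{then a subsequence of }\{u_k\}\text{ converges in norm to a point of }M(h).\end{gathered}\tag{2}$$
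We call $h$ *splitting* if, for some $\ell\in X^*$, the set $\ell(M(h))$ is not an interval.

REMARK 1. - Let $h,\ell$ be as just described, and let $t$ lie in a gap of $\ell(M(h))$. Then $J(u)-h(u)+\lambda(\ell(u)-t)$ violates (1) on $X\times[-\epsilon,\epsilon]$ for every $\epsilon>0$. So finding a splitting $h$ brings the problem back within the reach of Theorem A.

Given $u_0,u_1\in X$, we write $\bar u=(u_0+u_1)/2$. Let $0<r\le\infty$. A functional $\Phi:X\to\mathbf R$ has *property $(P_r)$* if
$$\inf_{u\in X}\big\{(\Phi-h)(u)+|\ell(u-\bar u)|\big\}\le\tfrac12(\Phi-h)(u_0)+\tfrac12(\Phi-h)(u_1)\tag{3}$$
for all $u_0,u_1\in X$ and all $h,\ell\in X^*$ with $\|h\|+\|\ell\|<r$.

Let $N\subset X$ be compact and let $\varphi$ be continuous on $N$. The pair $(N,\varphi)$ has the *midpoint property* if, for all $u_0,u_1\in N$ and $\ell\in X^*$, there is $u\in N$ with
$$\ell(u)=\ell(\bar u),\qquad\varphi(u)\le\tfrac12\varphi(u_0)+\tfrac12\varphi(u_1).$$
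By compactness, this property is preserved under uniform limits of $\varphi$ on $N$.

A family of functionals is *equi-coercive* if it has a common lower bound $c\|u\|^2-C$ with $c>0$. We call $\Phi$ the *$\Gamma$-limit* of $\{\Phi_k\}$ if the sequence is equi-coercive, $\Phi(u)\le\liminf\Phi_k(u_k)$ whenever $u_k\rightharpoonup u$, and each $u$ has a recovery sequence $u_k\rightharpoonup u$ with $\Phi_k(u_k)\to\Phi(u)$.

PROPOSITION 1. - *Let $h_0\in X^*$.*

(i) *If no $h$ with $\|h-h_0\|<r$ is splitting, then $J-h_0$ has $(P_r)$.*

(ii) *Property $(P_r)$ passes to $\Gamma$-limits. If $\Phi$ has $(P_r)$, $\|h\|<r$ and $c\in\mathbf R$, then $\Phi+h+c$ has $(P_{r-\|h\|})$.*

(iii) *Let $\varphi:X\to\mathbf R$ be continuous and bounded on bounded sets. Suppose that, for small $\theta>0$, there are equi-coercive functionals $\Phi_\theta$, all having $(P_r)$ with the same $r$, such that*
$$\sup_X|\Phi_\theta-(J-h_0+\theta\varphi)|=o(\theta).$$
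*Then $(M(h_0),\varphi+h)$ has the midpoint property for every $h\in X^*$.*

PROOF. (i) This is the usual connectedness argument for minimax theorems on an interval. Fix $u_0,u_1,h,\ell$ as in (3). For $|\lambda|\le1$, the set
$$I_\lambda=\{\ell(u-\bar u):u\in M(h_0+h-\lambda\ell)\}$$
is a compact interval. By (2), each of the conditions $I_\lambda\subset\,]0,\infty[$ and $I_\lambda\subset\,]-\infty,0[$ is open in $\lambda$. So either some $I_\lambda$ contains $0$, or one of these conditions holds for all $\lambda$. In every case there are $\lambda\in[-1,1]$ and $u\in M(h_0+h-\lambda\ell)$ with $\lambda\ell(u-\bar u)=|\ell(u-\bar u)|$. Comparing $u$ with $u_0$ and with $u_1$, and averaging, gives (3).

(ii) Apply (3) to $\Phi_k$ and to recovery sequences for $u_0,u_1$. Points realizing the infima up to $1/k$ form a bounded sequence, and a weak subsequential limit gives (3) for $\Phi$. The second assertion is immediate.

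(iii) Let $u_0,u_1\in M(h_0)$ and put $\psi=\varphi+h$. We may assume $\|\ell\|<r/2$. Using (3) with $-\theta h$ in place of $h$, we find a bounded family $\{v_\theta\}$ such that
$$\big[(J-h_0)(v_\theta)-\min(J-h_0)\big]+|\ell(v_\theta-\bar u)|+\theta\psi(v_\theta)\le\tfrac\theta2(\psi(u_0)+\psi(u_1))+o(\theta).$$
The first two terms are non-negative, so they tend to $0$. By (2), a subsequence converges in norm to some $u\in M(h_0)$, and $\ell(u)=\ell(\bar u)$. Dropping those two terms and dividing by $\theta$ gives the required bound for $\psi(u)$. △

A *convex body* is a compact convex set $K\subset\mathbf R^d$ with interior points. A function is *affine on $\partial K$* if it agrees there with an affine function. Equivalently, it satisfies $\sum c_i\psi(y_i)=0$ for every *relation* on $\partial K$, by which we mean finitely many points $y_i\in\partial K$ and real numbers $c_i$ with $\sum c_i=0$ and $\sum c_iy_i=0$.

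The next proposition locates the obstruction. Repeated passage to sets of minima is Kuiper's method of top-sets, from the theory of tight immersions (see [6]).

PROPOSITION 2. - *Let $M\subset X$ be compact and not convex. Let $\mathcal C$ be a convex cone of continuous functions on $M$ containing the restrictions of all elements of $X^*$. Assume that $(M,\varphi)$ has the midpoint property for every $\varphi\in\mathcal C$.*

*Then there are $d\ge2$, a convex body $K\subset\mathbf R^d$ and an injective affine map $\sigma:\mathbf R^d\to X$ such that $\sigma(\partial K)\subseteq M$ and, for every $\varphi\in\mathcal C$, the function $\varphi\circ\sigma$ is affine on $\partial K$.*

PROOF. Let $\mathcal N$ be the family of non-empty compact sets $N\subseteq M$ such that $(N,\varphi)$ has the midpoint property for all $\varphi\in\mathcal C$. By compactness, $\mathcal N$ is closed under intersections of chains. If $N\in\mathcal N$ and $\varphi\in\mathcal C$, the set $N^\varphi$ of minima of $\varphi$ on $N$ also belongs to $\mathcal N$. To see this, apply the midpoint property to $k\varphi+\psi$, with $\psi\in\mathcal C$, and let $k\to\infty$.

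Since $M$ is weakly closed and not convex, it has a non-convex finite-dimensional continuous linear image. Let $d$ be the least integer for which there are $N\in\mathcal N$ and a continuous linear map $T:X\to\mathbf R^d$ with $T(N)$ not convex. The midpoint property gives $d\ge2$.

Fix $y_*\in\operatorname{conv}T(N)\setminus T(N)$. The condition $y_*\in\operatorname{conv}T(N)$ passes to intersections of chains, by compactness and separation. By Zorn's lemma, we may therefore shrink $N$ to a minimal member of $\mathcal N$ satisfying it. Put $K=\operatorname{conv}T(N)$.

Each point of $\partial K$ lies in $\operatorname{conv}T(N^{\xi\cdot T})$ for some $\xi\ne0$. The set $T(N^{\xi\cdot T})$ is contained in a hyperplane, so it is convex by the choice of $d$. Hence $\partial K\subseteq T(N)$, and $y_*$ is interior to $K$.

Let $\varphi\in\mathcal C$. The convex function
$$y\mapsto\min\big\{t:(y,t)\in\operatorname{conv}\{(Tu,\varphi(u)):u\in N\}\big\}$$
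on $K$ has a subgradient $\xi$ at $y_*$. It follows that $y_*\in\operatorname{conv}T(N^{\varphi-\xi\cdot T})$. By minimality, $\varphi-\xi\cdot T$ is constant on $N$. Thus, on $N$, every member of $\mathcal C$ is an affine function of $Tu$.

Choose $v_0,\dots,v_d\in N$ with affinely independent images under $T$, and let $\sigma$ be the affine map with $\sigma(Tv_i)=v_i$. It is injective, since $T\circ\sigma$ is the identity. The preceding paragraph, applied to the elements of $X^*$, gives $u=\sigma(Tu)$ for all $u\in N$. Both conclusions follow. △

The Fourier argument in the following proof is familiar from the theory of mean-periodic functions.

PROPOSITION 3. - *Let $K\subset\mathbf R^d$ be a convex body, with $d\ge2$, and let $\psi:\mathbf R^d\to\mathbf R$ be continuous and of polynomial growth. If $\psi(\cdot+z)-\psi$ is affine on $\partial K$ for every $z\in\mathbf R^d$, then $\psi$ is a polynomial of degree at most $2$.*

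PROOF. By looking at chords of $K$, we have:

$(*)$ a function which is affine on $\partial K$, and on all lines parallel to some $e\ne0$, is affine on $K$.

For every relation $(c_j,y_j)$ on $\partial K$, the function $\sum c_j\psi(y_j+\cdot)$ is constant. So the distribution $(\sum c_je^{i\xi\cdot y_j})\hat\psi(\xi)$ is supported at the origin. If $\xi\ne0$, then $(*)$ with $e\perp\xi$ shows that $y\mapsto e^{i\xi\cdot y}$ is not affine on $\partial K$. Hence some relation has $\sum c_je^{i\xi\cdot y_j}\ne0$. Therefore $\hat\psi$ is supported at the origin, and $\psi$ is a polynomial. Differentiating in $z$, we see that all its derivatives of positive order are affine on $\partial K$.

If the degree exceeds $2$, we may replace $\psi$ by a derivative and assume that the degree is $3$. The cubic part is odd and $d\ge2$, so it vanishes at some $e\ne0$. Then $\partial_e^3\psi=0$, and $(*)$ shows that $\partial_e\psi$ is affine. Consequently $\partial_e^2\partial_v\psi=0$ for all $v$. By $(*)$ again, every $\partial_v\psi$ is affine, a contradiction. △

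We now turn to the setting of Theorem 1 and construct the nonlinear perturbations. We may assume $n\ge2$, since quasiconvexity is convexity when $n=1$.

Let $\omega$ be a non-decreasing modulus of continuity of $D^2W$, in the operator norm. Fix $\delta\in\,]0,\gamma]$ with $\omega(\delta/\gamma)\le\gamma$. Put
$$[V]=\sup|DV|+\sup|D^2V|,\qquad\mathcal W=\{V\in C^2(\mathbf M):[V-W]\le\delta\}.$$
Each $V\in\mathcal W$ is quasiconvex and satisfies $c|F|^2-C\le V(F)\le C(1+|F|^2)$ for some $c,C>0$.

Let $\mathbf M_j$ be the space of matrices vanishing outside the $j$-th column, and let $p_j$ be the orthogonal projection onto it. Quasiconvex functions are convex along matrices of rank one. So $D^2W\ge2\gamma$ on $\mathbf M_j$, and $D^2V\ge\gamma$ on $\mathbf M_j$ for $V\in\mathcal W$. We introduce the Legendre transform in the $j$-th column and the corresponding change of variables:
$$V^j(Z)=\max_{A\in\mathbf M_j}\{Z:A-V(Z-p_jZ+A)\},\qquad\pi_j(F)=F-p_jF+p_jDW(F).$$
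The map $\pi_j$ is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbf M$, and $(V^j)^j=V$.

If $F_V=Z-p_jZ+A$ is the point giving the maximum, then
$$DV^j(Z)=p_jF_V-(1-p_j)DV(F_V),\qquad|F_V-F_W|\le[V-W]/(2\gamma).$$
Moreover, $D^2V^j(Z)$ is a fixed rational function of $D^2V(F_V)$, involving only the inverse of its $\mathbf M_j$ block. By $(c_1)$, it follows that $[V^j-W^j]$ is finite and tends to $0$ with $[V-W]$. The function $W^j$ again satisfies $(c_1)$ and is uniformly convex along $\mathbf M_j$. Hence, in the same way, $[U^j-W]\to0$ as $[U-W^j]\to0$.

For $V_0,V_1\in\mathcal W$ and $0\le\theta\le1$, define the *laminate*
$$L^j_\theta(V_0,V_1)=\big((1-\theta)V_0^j+\theta V_1^j\big)^j.$$
By convex duality,
$$L^j_\theta(V_0,V_1)(F)=\min\{(1-\theta)V_0(F+A_0)+\theta V_1(F+A_1)\},\tag{4}$$
the minimum being over $A_0,A_1\in\mathbf M_j$ with $(1-\theta)A_0+\theta A_1=0$. By the preceding paragraph, the laminate belongs to $\mathcal W$ when $[V_0-W]$ and $[V_1-W]$ are small enough.

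A *box* is a product of bounded open intervals. We use the homogenization theorem of Braides and Müller ([10]; [5], Chapters 11 and 14) in the following form. Let $V(x,F)$ be a Borel function, $1$-periodic in each $x_i$, with $c|F|^2-C\le V(x,F)\le C(1+|F|^2)$. Let $\overline V(F)$ be the infimum of the mean value of $V(x,F+D\phi(x))$ over all $\phi\in H^1_{\rm loc}$ which are periodic in each variable with some integer period. Then, for each box $Q$,
$$\int_Q\overline V(Dv)\,dx\le\liminf_k\int_QV(kx,Dv_k)\,dx$$
whenever $v_k\rightharpoonup v$ in $H^1(Q;\mathbf R^m)$. For each $v$, some such sequence, with $v_k-v\in H^1_0(Q;\mathbf R^m)$, makes the integrals converge to the left-hand side.

For general layered integrands, $\overline V$ may be smaller than (4) (see [10]). Our choice of $\delta$ prevents this.

PROPOSITION 4. - *Let $V_0,V_1\in\mathcal W$ and $0<\theta<1$. Let $V(x,\cdot)=V_1$ if the fractional part of $x_j$ is less than $\theta$, and $V(x,\cdot)=V_0$ otherwise. Then $\overline V=L^j_\theta(V_0,V_1)$.*

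PROOF. Let $A_0,A_1$ realize (4). Then $p_jDV_0(F+A_0)=p_jDV_1(F+A_1)$, and so $|A_i|\le|A_0-A_1|\le\delta/\gamma$. Let $\phi_0$ be a periodic function of $x_j$ with gradient $A_i$ in the layers occupied by $V_i$. Its mean energy is (4).

For any periodic $\psi$, Taylor's formula gives
$$\begin{aligned}V(x,F+D\phi_0+D\psi)\ge{}&V(x,F+D\phi_0)+D_FV(x,F+D\phi_0):D\psi\\&+\big(W(F+D\psi)-W(F)-DW(F):D\psi\big)\\&-\tfrac12\big(\delta+\omega(\delta/\gamma)\big)|D\psi|^2.\end{aligned}$$
The field $D_FV(x,F+D\phi_0)$ depends only on $x_j$ and has constant $j$-th column. It is thus divergence free, and the second term has mean zero. By $(c_2)$, which also applies to periodic test functions, the mean of the third term is at least that of $\gamma|D\psi|^2$. This absorbs the last term, so $\phi_0$ is optimal. △

Put $\mathcal R_0=\{W\}$. Let $\mathcal R_{k+1}$ consist of those members of $\mathcal W$ which have one of the forms
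$$F\mapsto V(F)+S:F,\qquad L^j_\theta(V_0,V_1),$$
with $V,V_0,V_1\in\mathcal R_k$ and $S\in\mathbf M$. Necessarily $|S|\le2\delta$. Let $\mathcal R$ be the union of this increasing sequence. For $V\in\mathcal R$ and $1\le j\le n$, put
$$G_{V,j}(F)=(W^j-V^j)(\pi_jF)=\min_{A\in\mathbf M_j}\{V(F+A)-W(F)-DW(F):A\}.\tag{5}$$
These functions are Lipschitz and $C^1$. We denote their set by $\mathcal G$.

To $G=G_{V,j}$ we associate the *path* $V_\theta=L^j_\theta(W,V)$. Since $V_\theta^j=W^j+\theta(V^j-W^j)$, we have, as $\theta\to0^+$,
$$V_\theta\in\mathcal R,\qquad[V_\theta-W]\to0,\qquad\sup_{\mathbf M}|V_\theta-W-\theta G|=O(\theta^2).\tag{6}$$
For the last estimate, observe that $V_\theta(F)$ is the maximum of a uniformly concave function perturbed by $\theta$ times the Lipschitz function $W^j-V^j$. The unperturbed maximum is $W(F)$, attained at $\pi_jF$. The implicit function theorem also shows that $V_\theta(F)$ is $C^2$ in $(\theta,F)$ near $\theta=0$. In particular, $\partial_\theta DV_\theta=DG$ at $\theta=0$.

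PROPOSITION 5. - *Suppose that $J-h_0$ has $(P_r)$ for some $r>0$. Then $(M(h_0),\varphi)$ has the midpoint property for every function*
$$\varphi(u)=h(u)+\sum_{i=1}^q\alpha_i\int_{Q_i}G_i(Dw+Du)\,dx,\tag{7}$$
*where $h\in X^*$, $\alpha_i>0$, $G_i\in\mathcal G$, and the $Q_i\subseteq\Omega$ are boxes.*

PROOF. Consider a functional
$$\Phi(u)=J(u)-h_0(u)+\sum_i\int_{Q'_i}(U_i-W)(Dw+Du)\,dx,\tag{8}$$
where $U_i\in\mathcal R_k$ and the $Q'_i\subseteq\Omega$ are finitely many disjoint boxes of total volume at most $v$. We claim that $\Phi$ has $(P_{r-2k\delta\sqrt v})$, provided the subscript is positive.

For $k=0$ this is the hypothesis. Assume it for $k$, and let $U_i\in\mathcal R_{k+1}$. Removing the linear terms $S:F$ from the integrands of the first form changes $\Phi$ by a constant and by an element of $X^*$ of norm at most $2\delta\sqrt v$. Next, slice each box carrying a laminate into finer and finer layers carrying its two constituents. This gives functionals of the form (8), with integrands in $\mathcal R_k$ and the same total volume.

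Their $\Gamma$-limit is the functional before slicing. Indeed, on the sliced boxes we use Proposition 4 and the homogenization theorem, whose recovery sequences preserve boundary values. On the other boxes and on the rest of $\Omega$ we use lower semicontinuity [1]. Proposition 1(ii) now proves the claim.

Suppose that the boxes in (7) are disjoint, and write $G_i=G_{V_i,j_i}$. Let $\Phi_\theta$ be the functional (8) with the integrand $L^{j_i}_{\alpha_i\theta}(W,V_i)$ on $Q_i$. It is a $\Gamma$-limit of functionals (8) in which only the fixed integrands $V_i$ occur, on layers of total volume $O(\theta)$; the layers carrying $W$ contribute nothing to the sum. By the claim, $\Phi_\theta$ has $(P_{r/2})$ for small $\theta$. The conclusion follows from (6) and Proposition 1(iii).

For arbitrary boxes, replace $\alpha_i$ by $q\alpha_i$, and $Q_i$ by the set of $x\in Q_i$ with $\lfloor kx_1\rfloor\equiv i\pmod q$. Up to null sets, we are then in the disjoint case. As $k\to\infty$, the resulting functions converge pointwise to $\varphi$. They are equi-Lipschitz, so the convergence is uniform on $M(h_0)$. △

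The following rigidity theorem is the heart of the argument.

THEOREM 3. - *Let $K\subset\mathbf R^d$ be a convex body, with $d\ge2$. Let $\Theta:\mathbf R^d\to\mathbf M$ be an affine map such that $G\circ\Theta$ is affine on $\partial K$ for every $G\in\mathcal G$. Then $W\circ\Theta$ is a polynomial of degree at most $2$.*

PROOF. *Step 1. The linear span of $\mathcal G$ contains all linear functions, and all the functions*
$$G^k_S(F)=W^k(\pi_kF+S)-W^k(\pi_kF),\qquad S\in\mathbf M_k.$$

Let $S\in\mathbf M_k$ and $|S|\le\delta/2$. If $j\ne k$ and $V(F)=W(F)+S:F$, then (5) gives $G_{V,j}(F)=S:F$. Since $n\ge2$, this proves the first assertion.

Subtracting $S:F$ from a function $V$ replaces $V^k$ by $V^k(\cdot+S)$. Define
$$U_1(F)=W(F)-S:F,\qquad U_{i+1}(F)=L^k_{\theta_i}(W,U_i)(F)-S:F,$$
with $\theta_i>0$ so small that $U_{i+1}\in\mathcal R$. Then $U_i^k$ is a convex combination of the functions $W^k(\cdot+lS)$, $1\le l\le i$, with a positive coefficient for $l=i$. By induction, $G^k_{iS}$ belongs to the span for every $i$.

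*Step 2. For each $E\in\mathbf M_k$ there are $G_\epsilon$ in the span of $\mathcal G$ such that $DG_\epsilon(F)\to D^2W(F)E$, locally uniformly as $\epsilon\to0^+$.*

Take $S=\pi_k(E/\epsilon)\in\mathbf M_k$. Then $p_kDW^k(S)=E/\epsilon$, so $S'=\epsilon DW^k(S)-E$ satisfies $p_kS'=0$. Put $G_\epsilon(F)=\epsilon G^k_S(F)-S':F$. This is the value at $Z=\pi_kF$ of the function
$$\epsilon W^k(Z+S)-\epsilon W^k(Z)-S':Z.$$
Since $D^2W^k$ is bounded, the gradient of the latter is $E+O(\epsilon(1+|Z|))$. It remains to note that $E:\pi_kF=E:DW(F)$.

Now fix real numbers $c_1,\dots,c_q$ with sum zero. Call $(F_1,\dots,F_q)\in\mathbf M^q$ *flat* if
$$\sum_ic_iG(F_i)=0\qquad\text{for all }G\in\mathcal G.$$
The flat tuples form a non-empty closed set. By Steps 1 and 2, each of them satisfies
$$\sum_ic_iF_i=0,\qquad\sum_ic_iDW(F_i)=0.\tag{9}$$

In the next two steps we use an elementary fact. Let $a$ be a continuous function of superlinear growth on a Euclidean space, with a unique minimum point $x_0$, and let $b$ be Lipschitz. Then the right derivative of $\min(a+\tau b)$ at $\tau=0$ is $b(x_0)$.

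*Step 3. If $(F_i)$ is flat and $S\in\mathbf M_j$, then $(\pi_j^{-1}(\pi_jF_i+S))$ is flat.*

By iteration, it suffices to treat $|S|\le\delta/2$. Let $\tilde G\in\mathcal G$ have the path $\tilde V_\tau$. For small $\tau\ge0$, the function $U_\tau(F)=\tilde V_\tau(F)-S:F$ belongs to $\mathcal R$. Therefore
$$\sum_ic_iG_{U_\tau,j}(F_i)=0.\tag{10}$$
At $\tau=0$, the minimum in (5) is attained exactly when $F+A=\pi_j^{-1}(\pi_jF+S)$. Differentiating (10) at $\tau=0$, with the help of (6), gives $\sum c_i\tilde G(\pi_j^{-1}(\pi_jF_i+S))=0$.

For $F,Z\in\mathbf M$, let $\Lambda_j(F)Z$ denote the unique $A\in\mathbf M_j$ such that $p_jD^2W(F)A=p_jZ$.

*Step 4. If $(F_i)$ is flat, $G\in\mathcal G$ and $j\ne k$, then there are flat tuples*
$$F_i+\tfrac\epsilon2\big(\Lambda_k(F_i)-\Lambda_j(F_i)\big)DG(F_i)+o(\epsilon),\qquad\epsilon\to0^+.$$

Let $V_\epsilon$ be the path of $G$, and let $\tilde G,\tilde V_\tau$ be as in Step 3. Fix a small $\epsilon>0$, independently of $\tilde G$. For small $\tau\ge0$, the function $U_\tau=L^k_{1/2}(\tilde V_\tau,V_\epsilon)$ belongs to $\mathcal R$, so (10) holds. By (4) and (5), $G_{U_\tau,j}(F)$ is the minimum, over $A\in\mathbf M_j$ and $B\in\mathbf M_k$, of
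$$\tfrac12\tilde V_\tau(F+A+B)+\tfrac12V_\epsilon(F+A-B)-W(F)-DW(F):A.$$

For $\tau=0$ this expression has exactly one critical point, which is its minimum. Indeed, it is strictly convex in $B$, and its minimum over $B$ is strictly convex in $A$ because $U_0\in\mathcal W$. Call this point $(A_\epsilon(F),B_\epsilon(F))$. It does not depend on $\tilde G$. Differentiating (10) at $\tau=0$ therefore shows that $(F_i+A_\epsilon(F_i)+B_\epsilon(F_i))$ is flat.

The equations for the critical point are
$$\begin{aligned}p_j\big(DW(F+A+B)+DV_\epsilon(F+A-B)-2DW(F)\big)&=0,\\ p_k\big(DW(F+A+B)-DV_\epsilon(F+A-B)\big)&=0.\end{aligned}$$
At $\epsilon=0$ they are solved by $A=B=0$. Their linearization there is the invertible map $(A,B)\mapsto(2p_jD^2W(F)A,\,2p_kD^2W(F)B)$. By the implicit function theorem,
$$A_\epsilon=-\tfrac\epsilon2\Lambda_j(F)DG(F)+o(\epsilon),\qquad B_\epsilon=\tfrac\epsilon2\Lambda_k(F)DG(F)+o(\epsilon).$$

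*Step 5. The conclusion of Step 3 holds for every $S\in\mathbf M$.*

We adapt Bony's nearest point argument [3]. Fix $j$, and let $\mathcal Z$ be the closed set of tuples $(\pi_jF_i)$ with $(F_i)$ flat. It suffices to prove that $\mathcal Z$ is invariant under translation by $\mathbf E=(E,\dots,E)$, where $E\in\mathbf M_k$ and $k\ne j$.

Let $\mathbf Y=(Y_i)\in\mathbf M^q$, and let $(\pi_jF_i)$ be a point of $\mathcal Z$ nearest to $\mathbf Y$. Exchanging $j$ and $k$ in Step 4 reverses the sign of the first-order term. Both signs are thus available, and so
$$\sum_i(Y_i-\pi_jF_i):D\pi_j(F_i)\big(\Lambda_k(F_i)-\Lambda_j(F_i)\big)DG(F_i)=0$$
for every $G\in\mathcal G$. This identity is linear in $G$. By Step 2, we may replace $DG(F_i)$ in it by $D^2W(F_i)E$.

The matrix
$$R=(\Lambda_k(F)-\Lambda_j(F))D^2W(F)E=E-\Lambda_j(F)D^2W(F)E$$
satisfies $R-p_jR=E$ and $p_jD^2W(F)R=0$. Hence $D\pi_j(F)R=E$, and we obtain $\sum_i(Y_i-\pi_jF_i):E=0$. Consequently,
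$$\operatorname{dist}(\mathbf Y+t\mathbf E,\mathcal Z)^2\le\operatorname{dist}(\mathbf Y,\mathcal Z)^2+t^2|\mathbf E|^2$$
for all $\mathbf Y$ and all real $t$. The squared distance therefore has derivative zero along every line parallel to $\mathbf E$, which proves the invariance.

*Step 6. Conclusion.*

For each relation $(c_i,y_i)$ on $\partial K$, the tuple $(\Theta(y_i))$ is flat with respect to the numbers $c_i$. By (9), $\pi_j\circ\Theta$ agrees on $\partial K$ with an affine map $\zeta:\mathbf R^d\to\mathbf M$. By Step 5 and (9),
$$\sum_ic_i\,\pi_j^{-1}(\zeta(y_i+z))=0$$
for all relations and all $z\in\mathbf R^d$. So Proposition 3 applies to each entry of $\pi_j^{-1}\circ\zeta$. This map is therefore polynomial and, being Lipschitz, affine. It agrees with $\Theta$ on $\partial K$, hence everywhere.

Thus $p_jDW\circ\Theta=p_j\zeta$ is affine on $\mathbf R^d$. As $j$ is arbitrary, $DW\circ\Theta$ is affine, and so is the gradient of $W\circ\Theta$. △

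Together, these results show that a non-convex set of minima can always be broken by a small change of the forcing term.

THEOREM 4. - *Let $J$ be as in Theorem 1. If $M(h_0)$ is not convex, then every neighbourhood of $h_0$ contains a splitting $h$.*

PROOF. Otherwise $J-h_0$ has $(P_r)$ for some $r>0$, by Proposition 1(i). By Proposition 5, we can apply Proposition 2 to $M(h_0)$ and to the cone of the functions (7). Let $K$ and $\sigma$ be as given there. For almost every $x\in\Omega$, consider the affine map
$$\Theta_x(y)=Dw(x)+D(\sigma(y))(x).$$
For each relation $(c_i,y_i)$ on $\partial K$, each $G\in\mathcal G$ and each box $Q\subseteq\Omega$, we have
$$\int_Q\sum_ic_iG(\Theta_x(y_i))\,dx=0.$$
Since $G$ is Lipschitz, the integrand vanishes at every common Lebesgue point of the finitely many coefficients of $\Theta_x$. At these points, Theorem 3 shows that $W\circ\Theta_x$ is a polynomial of degree at most $2$.

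After integration, the same is true of $(J-h_0)\circ\sigma$. This polynomial is coercive, so it has exactly one minimum point. But it attains its minimum at every point of $\partial K$, a contradiction. △

Two elementary facts remain to be recorded; the first is well known. Let $J^{**}$ be the closed convex envelope of $J$. It is finite and continuous, hence everywhere subdifferentiable. By Mazur's theorem, the continuous convex function $h\mapsto-\min(J-h)$ is Gâteaux differentiable on a dense $G_\delta$ set $H_0\subseteq X^*$. Its subdifferential at $h$ contains $M(h)$, so $M(h)$ is a singleton for $h\in H_0$.

A *well* of $J-h$ is a non-empty set $C\subseteq X$, closed for the $L^2$ distance, such that
$$\inf_C(J-h)<\inf_{\partial C}(J-h),$$
where the boundary is taken in $X$ for the same distance. Its *height* is $\inf_C(J-h)-\min(J-h)$.

On bounded subsets of $X$, the weak topology coincides with the $L^2$ topology. Hence $J-h$ attains its infimum on every non-empty $L^2$-closed set, and a minimum point on a well is a local minimum. By coercivity, the infimum of $J-h$ on any fixed non-empty set is continuous in $h$. So a well persists under small changes of $h$, and its height varies continuously. In particular, the set $O_\epsilon$ of all $h$ for which $J-h$ has a well of height in $]0,\epsilon[$ is open.

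PROPOSITION 6. - *Let $J$ be as in Theorem 1 or in Theorem 2.*

(i) *If $J^{**}(u)<J(u)$ and $h\in\partial J^{**}(u)$, then $M(h)$ is not convex.*

(ii) *Every splitting $h$ belongs to the closure of $O_\epsilon$, for each $\epsilon>0$.*

PROOF. (i) We have $(J^{**}-h)(u)=\min(J-h)$ and $u\notin M(h)$. If $M(h)$ were convex, there would be $\ell\in X^*$ with $\ell(u)<\min_{M(h)}\ell$. For $t>0$ and $v_t\in M(h-t\ell)$,
$$(J-h)(v_t)+t\ell(v_t)=\min(J^{**}-h+t\ell)\le\min(J-h)+t\ell(u).$$
So $\ell(v_t)\le\ell(u)$, which contradicts (2) as $t\to0$.

(ii) The set $M(h)$ is the union of two disjoint non-empty compact sets. Small closed $L^2$-neighbourhoods of them are disjoint, and their boundaries miss $M(h)$. They are therefore wells of height $0$. For $h'\in H_0$ close to $h$, both are wells of $J-h'$ of height less than $\epsilon$, and at most one has height $0$. △

*Proof of Theorem 1.* We first show that the $h$ for which $M(h)$ is not convex are dense. The functional $J$ is continuous and not convex, so it is not midpoint convex. By approximation, there are $a,b\in C_c^\infty(\mathbf R^n;\mathbf R^m)$ such that
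$$\int_{\mathbf R^n}\big(W(Da+Db)+W(Da-Db)-2W(Da)\big)\,dx<0.\tag{11}$$

Fix $h\in X^*$ and $u\in M(h)$. Let $x_0\in\Omega$ be an $L^2$-Lebesgue point of $Dw+Du$, with value $F$. Choose $\phi\in C_c^\infty(\mathbf R^n;\mathbf R^m)$ such that $F+D\phi=Da$ on the support of $b$. For small $t>0$, put
$$\phi_t(x)=t\phi\Big(\frac{x-x_0}t\Big),\qquad b_t(x)=tb\Big(\frac{x-x_0}t\Big),\qquad u_t=u+\phi_t.$$
Then $\|\phi_t\|\to0$, while
$$t^{-n}\big(J(u_t+b_t)+J(u_t-b_t)-2J(u_t)\big)$$
tends to the integral in (11). So $J^{**}(u_t)<J(u_t)$ for small $t$. Pick $h_t\in\partial J^{**}(u_t)$. By Proposition 6(i), $M(h_t)$ is not convex.

Put $L=\sup|D^2W|$. Since $u$ is a critical point of $J-h$, for every $v\in X$ we have
$$\begin{aligned}(h_t-h)(v)&\le(J^{**}-h)(u_t+v)-(J^{**}-h)(u_t)\\&\le(J-h)(u_t+v)-(J-h)(u)\le\tfrac L2\|\phi_t+v\|^2.\end{aligned}$$
Taking the supremum over $\|v\|=\eta$ gives $\limsup_{t\to0}\|h_t-h\|\le L\eta/2$ for every $\eta>0$. Hence $h_t\to h$, which proves the density.

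By Theorem 4, the splitting $h$ are dense as well. By Proposition 6(ii), each open set $O_\epsilon$ is dense. Therefore
$$H=H_0\cap\bigcap_{k\ge1}O_{1/k}$$
is a dense $G_\delta$ set. For $h\in H$, the functional $J-h$ has wells whose heights are positive and tend to $0$. Minimum points on these wells are non-global local minima. By (2), they converge in norm to the unique global minimum.

Finally, choose $k$ of these wells with distinct heights. They remain wells, with distinct positive heights, for all forcing terms near $h$. So the set of forcing terms giving at least $k$ non-global local minima contains $H$ in its interior. △

*Proof of Theorem 2.* By Proposition 6(ii), it is enough to find a splitting $h$. Suppose there is none. Then $J$ has $(P_\infty)$. By Proposition 6(i), we can fix $h_0$ such that $M(h_0)$ is not convex.

For $v\in L^p(\Omega;\mathbf R^m)$, put
$$\Psi_v(u)=\tfrac12\|u\|^2+\int_\Omega g(x,u+v)\,dx-h_0(u).$$
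If $v\in X$, then $\Psi_v$ differs from $J(\cdot+v)$ by a continuous affine function, so it has $(P_\infty)$. The space $X$ is densely and compactly embedded in $L^p$, and $v\mapsto g(\cdot,v)$ is continuous from $L^p$ to $L^1$. By Proposition 1(ii), every $\Psi_v$ has $(P_\infty)$.

Take finitely many $z_i\in\mathbf R^m$, numbers $\alpha_i>0$ and boxes $Q_i\subseteq\Omega$, and put
$$\varphi(u)=\sum_i\alpha_i\int_{Q_i}\big(g(x,u+z_i)-g(x,u)\big)\,dx.$$
For small $\theta>0$, fine slicing gives sets $E_{i,k}\subseteq Q_i$, pairwise disjoint for each $k$, such that $1_{E_{i,k}}\to\theta\alpha_i1_{Q_i}$ weakly-star in $L^\infty$. With $v_k=\sum_iz_i1_{E_{i,k}}$, the $\Gamma$-limit of $\Psi_{v_k}$ is $J-h_0+\theta\varphi$. These limits have $(P_\infty)$, and they are equi-coercive because the $v_k$ are uniformly bounded.

By Proposition 1(iii), Proposition 2 applies to $M(h_0)$ and to the cone of all the functions $\varphi+h$, with $h\in X^*$. Let $K$ and $\sigma$ be as given there. Since the boxes are arbitrary, for almost every $x$ the function
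$$y\mapsto g(x,\sigma(y)(x)+z)-g(x,\sigma(y)(x))$$
is affine on $\partial K$ for all $z\in\mathbf R^m$. A single null set suffices here: by continuity, only countably many $z$ and countably many relations have to be tested.

By Proposition 3, $y\mapsto g(x,\sigma(y)(x))$ is a polynomial of degree at most $2$ for almost every $x$. Thus $(J-h_0)\circ\sigma$ is a coercive polynomial of degree at most $2$ which attains its minimum at every point of $\partial K$. This is impossible. △

REMARK 2. - The proof of Theorem 1 shows that $J$ is non-convex exactly when (11) holds for some $a,b$. This condition depends on $W$ alone, and not on $\Omega$ or $w$. For $m=n=2$, it is satisfied by the polyconvex integrand
$$W(F)=|F|^2+\sqrt{1+|F|^4+\kappa^2(\det F)^2}$$
when $\kappa$ is large. Indeed, take $w=0$ and $u=(u^1,u^2)$ with $\det Du\not\equiv0$. Then $J(2u^1,0)$ and $J(0,2u^2)$ do not depend on $\kappa$, whereas $J(u)\to\infty$ as $\kappa\to\infty$. Conditions $(c_1)$ and $(c_2)$ hold, so Theorem 1 applies on every domain and for all boundary data.

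REMARK 3. - For $n\le3$, Theorem 2 applies to $g(z)=\kappa(|z|^2-1)^2$ as soon as $4\kappa>\lambda_1$. So the very function which defeats Theorem A in $\mathbf R^2$ gives non-global local minima when it is used as a potential.

REMARK 4. - The boundedness of $D^2W$ is used in an essential way in Step 2 of the proof of Theorem 3. We do not know whether Theorem 1 has an analogue in $W^{1,p}_0$ for strongly quasiconvex integrands of growth $p\ne2$.
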